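# Honest inference on the identifying sphere in instrumental variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-parametric IV regression function can be identified by moment equations together with the value of its $L_2$ norm. We show that this one number replaces smoothness assumptions in inference. We construct confidence sets that keep their level for arbitrarily rough functions and first stages, and that adapt to smoothness at optimal rates with no logarithmic loss. For finitely many instruments the exact constants are found.

**Contents.** 1 Introduction. 2 Identification by a sphere. 3 Confidence sets: a stopping rule. 4 Finite sample theory. 5 Linear hypotheses and exact constants. 6 Strength of the identifying assumptions. 7 Appendix.

## 1 Introduction

Koziuk and Spokoiny 2018 [1] identify a structural function $f$ as the only solution of $K$ moment equations on a sphere $\|f\|^2=C_I$. Their test is then justified under a parametric assumption. This paper asks what knowing $C_I$ is worth statistically.

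It permits confidence sets that are valid with no smoothness assumption and no completeness. When the first stage happens to have smoothness $s$, these sets have the following sizes.

| Target | Size |
|---|---|
| $f$ in $L_2$ | $n^{-s/(2s+1)}\vee n^{-1/4}$ |
| a linear functional, $K=1$ | $n^{-1/2}$ |
| a linear functional, $K\ge2$ | $n^{-2s/(4s+1)}\vee n^{-1/4}$ |

The two non-parametric rates have matching lower bounds. If $C_I$ is known only as an upper bound on the norm, valid balls do not shrink at all.

## 2 Identification by a sphere

### 2.1 iid model

Observe $n\ge 2$ independent copies of $(Y,X,W)\sim P$. Here $|Y|\le M$ for a fixed $M\ge2$, the variable $X\in[0,1]$ has a bounded density $p$, and $W\in\mathbb R^K$ has Euclidean norm $|W|\le1$.

In Sections 2–4 we allow $K=\infty$, that is, $W\in\ell_2$. This covers conditional moment restrictions, with $W$ a complete sequence of features of the underlying instrument. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2[0,1]$.

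Define
$$\eta(x)=p(x)\,\mathbb E[W\mid X=x],\qquad b=\mathbb E\,WY,\qquad G=\int\eta\eta^T .$$
The moment equations read
$$\mathbb E\,W(Y-f(X))=0,\quad\text{that is,}\quad\langle\eta,f\rangle=b. \tag{2.1}$$

Let $\mathcal P$ be the set of laws for which $G\lambda=b$ is solvable, and let $\lambda=\lambda(P)$ be the shortest solution. For finite $K$ this just says that (2.1) is solvable. The solution of (2.1) with minimal norm is
$$f=f_P=\lambda^T\eta,\qquad C(P):=\|f_P\|^2=\lambda^Tb .$$

For finite $K$, the sphere $\|f\|^2=C_I$ contains exactly one solution if and only if $C_I=C(P)$. This is the identification in [1, Theorem 2.3]. We take $C_I$ as known and rescale it to 1:
$$\mathcal M=\{P\in\mathcal P:\ C(P)=1\},\qquad \mathcal M(B,\Lambda)=\{P\in\mathcal M:\ p\le B,\ |\lambda|\le\Lambda\}.$$
These classes carry no smoothness. For instance, every measurable function with values $\pm1$ is $f_P$ for some $P\in\mathcal M(1,1)$: take $X$ uniform and $W^1=Y=f(X)$.

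The targets are $f$ and $\theta=\langle f,\phi\rangle$, where $\phi$ is fixed and $|\phi|\le1$. Put $a=\mathbb E\,W\phi(X)$, so that $\theta=a^T\lambda$.

Following Li 1989 [2], a closed ball or interval is *honest* on a class if it covers its target with probability at least $1-\alpha$ under every law in the class. It is *asymptotically honest* if its smallest coverage over the class has lower limit at least $1-\alpha$.

### 2.2 An observable loss

**Lemma 2.1.** *Let $P\in\mathcal M$ and let $g$ solve (2.1). Then*
$$\|g-f\|^2=\|g\|^2-1 .$$
*If moreover $\langle\eta,\phi^\circ\rangle=a$ and $\beta=\langle\phi^\circ,g\rangle/\|g\|^2$, then*
$$|\theta-\beta|\le\|\phi^\circ-\beta g\|\sqrt{\|g\|^2-1}.$$

*Proof.* We have $\langle f,g\rangle=\lambda^Tb=1$, which gives the first claim. For the second,
$$\theta=\lambda^Ta=\langle f,\phi^\circ\rangle=\beta+\langle f-g,\phi^\circ-\beta g\rangle. \qquad\blacksquare$$

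This is the hypercircle geometry of Prager and Synge 1947 [3]. Its use here is that the approximation error of a sieve can be read off from the sieve coefficients alone.

For $J$ a power of two, let $\eta_J$ be the projection of $\eta$ on step functions with $J$ equal cells, and put $G_J=\int\eta_J\eta_J^T$. The next version of the lemma needs no matrix inversion. Define
$$F_J(\ell)=2\ell^Tb-\ell^TG_J\ell-1,\qquad D_J=\max_{|\ell|\le\Lambda}F_J(\ell).$$

**Lemma 2.2.** *Let $P\in\mathcal M(B,\Lambda)$. Then $D_J$ is non-increasing in $J$, it satisfies $0\le D_J\le\Lambda^2\|\eta-\eta_J\|^2$, and*
$$\|f-\ell^T\eta_J\|^2\le4D_J-2F_J(\ell)\qquad\text{for }|\ell|\le\Lambda .$$

*Proof.* Expanding the squares gives
$$F_J(\ell)=\|\ell^T(\eta-\eta_J)\|^2-\|\ell^T\eta-f\|^2 .$$
This proves the first two claims and shows that $F_J(\lambda)\ge0$.

Let $q=(\ell-\lambda)^TG_J(\ell-\lambda)$. Then $\|f-\ell^T\eta_J\|^2=F_J(\lambda)+q$, and the last claim follows from
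$$D_J\ge F_J\Big(\frac{\ell+\lambda}2\Big)=\frac{F_J(\ell)+F_J(\lambda)}2+\frac q4 .\qquad\blacksquare$$

## 3 Confidence sets: a stopping rule

Write $x\sim x'$ when two points share a cell, and $\mathbb E_n$ for the sample mean. Unbiased estimators of $b$, $\eta_J$ and $G_J$ are
$$\hat b=\mathbb E_nWY,\qquad\hat\eta_J(x)=J\,\mathbb E_nW1\{X\sim x\},\qquad \hat G_J=\frac J{n(n-1)}\sum_{i\ne i'}W_iW_{i'}^T1\{X_i\sim X_{i'}\}.$$
The last is the U-statistic used for quadratic functionals by Laurent 1996 [4].

Let $\hat F_J$ be $F_J$ with $\hat b,\hat G_J$ inserted. Let $\hat\lambda_J$ maximize it over $|\ell|\le\Lambda$, and let $\hat D_J$ be the maximum. A related duality is used for point estimation by Bennett et al. 2023 [5].

**Stopping procedure**, with a constant $A$:

- For a ball, use the dyadic levels $J\ge\sqrt n$ and the thresholds $t_J=AJ/n$.
- For an interval, use the dyadic levels $J\ge n$ and the thresholds $t_J=A\sqrt J/n$.
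- Stop at the first level with $\hat D_J\le2t_J$, and put $\hat f=\hat\lambda_J^T\hat\eta_J$.
- Report the ball of radius $6\sqrt{t_J}$ about $\hat f$, or the interval $\langle\hat f,\phi\rangle\pm6\sqrt{t_J}$.

The rule resembles Morozov's discrepancy principle, with the known norm in the role of a known noise level.

## 4 Finite sample theory

Let $\mathcal S(s,L)$ consist of the laws in $\mathcal M(B,\Lambda)$ with $\|\eta-\eta_J\|\le LJ^{-s}$ for all dyadic $J$. The *size* of a set is its radius or half-length. Put
$$r_n(s)=\begin{cases}n^{-s/(2s+1)}\vee n^{-1/4}&\text{for balls,}\\ n^{-2s/(4s+1)}\vee n^{-1/4}&\text{for intervals.}\end{cases}$$

### 4.1 Coverage and size

**Theorem 4.1.** *Let $A\ge A_0(\alpha,M,B,\Lambda)$. For all $n\ge2$, $K\le\infty$ and $P\in\mathcal M(B,\Lambda)$, the following two statements hold together with probability at least $1-\alpha$.*

1. *The reported set covers its target.*
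2. *Its size is at most $6\sqrt{t_J}$ for every level $J$ with $\Lambda^2\|\eta-\eta_J\|^2\le t_J$.*

*The smallest such bound tends to zero at every law. For every $s$ and $L$ it is at most $c\,r_n(s)$ on $\mathcal S(s,L)$, with $c$ independent of $n$ and $K$.*

**Remark 4.1.** For finite $K$, the bound $\Lambda$ need not be assumed. Take the least dyadic $J\ge\sqrt n$, and report the unit ball or $[-1,1]$ unless
$$\hat G_J\succeq(M/\Lambda+A/\sqrt n)I .$$
If $|\lambda|>\Lambda$, then $G_J\preceq G$ has an eigenvalue below $M/\Lambda$. By (7.1) below, the check then passes with probability at most $\alpha$ for large $A$. The modified sets are therefore honest on $\mathcal M(B,\infty)$, however weak the instruments are. If $G\succ(M/\Lambda)I$, the check passes with probability tending to one.

**Remark 4.2.** For $K=1$ we have $\lambda b=1$, so $\theta=a/b$. With $\hat a=\mathbb E_nW\phi(X)$, Chebyshev's inequality shows that
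$$\{\vartheta\in[-1,1]:\ |\hat a-\vartheta\hat b|\le(1+M)/\sqrt{\alpha n}\}$$
is honest on $\mathcal M$. Its length is $O_P(n^{-1/2})$ at every law.

### 4.2 Lower bounds

**Theorem 4.2.** *Let $\alpha<1/4$, $B\ge1$, $\Lambda\ge3$ and $s>0$, and let $L$ be large enough. For intervals, assume also that $K\ge2$ and that $\phi$ is not a.e. constant.*

*There is $c>0$ such that, for all large $n$, every set honest on $\mathcal M(B,\Lambda)$ has size at least $c\,r_n(s)$ with probability at least $1-3\alpha$ under some $P\in\mathcal S(s,L)$.*

The proof uses only laws with uniform $X$.

The confidence sets of Babii [6], Babii and Florens [7] and Breunig and Chen [8] do not use a known norm. They obtain coverage from regularity conditions on $f$ and on the first stage.

In direct problems, Cai and Low 2006 [9] and Robins and van der Vaart 2006 [10] show that honesty over smoothness $t$ forces a radius of order at least $n^{-2t/(4t+1)}$. Adaptation is then confined to $s\in[t,2t]$, and nothing remains at $t=0$. Theorem 4.1 is honest at $t=0$ and attains the estimation rate for all $s\le1/2$. It also avoids the logarithmic and iterated logarithmic costs of adaptation found for quadratic functionals and tests [11, 12].

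The closest precedent is a known noise variance. It gives balls of radius $n^{-1/4}$ for a normal mean in $\mathbb R^n$ [2], and it can decide whether adaptive sets exist in matrix completion [13]. Here the error variance is unknown, the error is endogenous, and the operator in (2.1) is unknown.

## 5 Linear hypotheses and exact constants

From now on $K<\infty$. In this section coverage is required on all of $\mathcal M$, with no uniform bound on $p$ or $\lambda$.

Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. For $G\succ0$ and $b\ne0$ define
$$\sigma^2=4\,\mathbb E\big[(\lambda^TW)^2(Y-f(X))^2\big],\qquad\kappa^2=a^TG^{-1}a-\frac{(a^TG^{-1}b)^2}{C(P)} .$$
Thus $\kappa$ is the length of the part of $\phi$ that lies in the span of the coordinates of $\eta$ and is orthogonal to $f$. It vanishes when $K=1$.

**Plug-in procedure.** Fix $\mu>0$, a dyadic $J\asymp\sqrt n/\log n$, and $\epsilon_n=(n\log n)^{-1/4}$.

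- Put $\bar G=\int\hat\eta_J\hat\eta_J^T$. Unless $\bar G\succeq\mu I$ and $\hat b\ne0$, report the unit ball and $[-1,1]$.
- Put $\hat\lambda=\bar G^{-1}\hat b$ and $\hat f=\hat\lambda^T\hat\eta_J$. Compute
$$\hat\sigma^2=4\,\mathbb E_n\big[(\hat\lambda^TW)^2(Y-\hat f(X))^2\big],\qquad\hat r^2=\big(\|\hat f\|^2-1+z_\alpha\hat\sigma/\sqrt n\big)_+ .$$
- Report the ball of radius $R=\hat r+\epsilon_n$ about $\hat f$.
- Put $\hat\phi=\hat a^T\bar G^{-1}\hat\eta_J$, $\hat\beta=\langle\hat\phi,\hat f\rangle/\|\hat f\|^2$ and $\hat\kappa=\|\hat\phi-\hat\beta\hat f\|$. Report $\mathcal I=\hat\beta\pm(\hat\kappa\hat r+\epsilon_n)$.

**Theorem 5.1.** *The ball and the intervals for any fixed finite list of functions $\phi$ are jointly asymptotically honest on $\mathcal M$.*

*Suppose that $P\in\mathcal M$ has $G\succ\mu I$, $\sigma>0$ and $\|\eta-\eta_J\|=O(J^{-s})$ for some $s>1/2$. Then, for $t>0$,*
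$$P(\sqrt nR^2\ge\sigma t)\to\Phi(z_\alpha-t). \tag{5.1}$$
*If $\kappa>0$, then for $x\ne0$,*
$$P(\theta+xn^{-1/4}\in\mathcal I)\to\Phi\Big(z_\alpha-\frac{x^2}{\kappa^2\sigma}\Big). \tag{5.2}$$

A linear hypothesis of fixed rank on the coefficients of $f$ in a bounded basis, as in [1], can therefore be tested with no multiplicity correction. The one-sided quantile in a two-sided interval recalls Imbens and Manski 2004 [14].

The converse for intervals uses one condition.

- **[Support]** The law of $(X,W)$ dominates a positive multiple of Lebesgue measure on $U\times\{|w|\le\nu\}$, for some non-empty open interval $U$ and some $\nu>0$.

**Theorem 5.2.** *Let $0<\alpha<1$, and let $P\in\mathcal M$ have $G\succ0$ and $\sigma>0$. For any balls that are asymptotically honest on $\mathcal M$, the lower limit of the left side of (5.1) is at least its right side. Under [Support] and $\kappa>0$, the same holds for intervals and (5.2).*

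So the plug-in radius is asymptotically the smallest in stochastic order. The plug-in interval is asymptotically the least likely to cover each false value $\theta+xn^{-1/4}$, on both sides at once.

The source of Theorem 5.2 is a bound that holds at every sample size. A law with $C(P)>1$ lies outside the model, but it cannot be told apart from laws inside it.

**Lemma 5.3.** *Let $P\in\mathcal P$ have $G\succ0$ and $C=C(P)>1$. Every ball honest on $\mathcal M$ satisfies*
$$P(R^2\ge1-1/C)\ge1-\alpha .$$
*Under [Support], every interval honest on $\mathcal M$ satisfies $P(\vartheta\in\mathcal I)\ge1-\alpha$ whenever*
$$|\vartheta-a^T\lambda/C|<\kappa\sqrt{1-1/C}.$$

**Remark 5.1.** Suppose that intervals lie within $o_P(n^{-1/4})$ of $\theta$ at one law satisfying all the conditions of Theorem 5.2. Their worst coverage on $\mathcal M$ must then tend to zero, since the theorem also holds along subsequences. Root-$n$ intervals thus need a further assumption, such as the parametric one in [1], as soon as there are two instruments.

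## 6 Strength of the identifying assumptions

The value of the norm, the uniqueness of the solution and some control of $\lambda$ are each needed.

**Theorem 6.1.** *For every $n$, the following statements hold.*

1. ***Upper bound only.*** *Suppose a ball is honest on $\{C(P)\le1,\ p\le B,\ |\lambda|\le\Lambda\}$. Then $P(R\ge1/2)\ge1-\alpha$ at every $P\in\mathcal M(B/4,\Lambda)$ with $G\succ0$.*
2. ***Sphere without uniqueness.*** *Suppose that, under every law in $\mathcal P$, a ball covers each unit-norm solution of (2.1) with probability at least $1-\alpha$. Then $P(R\ge1)\ge1-\alpha$ at every $P\in\mathcal M$ with $G\succ0$.*
3. ***An irrelevant instrument.*** *Suppose a ball is honest on $\mathcal M$. Then $P(R\ge1)\ge1-\alpha$ at every $P\in\mathcal M$ with singular $G$.*

By the first statement, the useful half of the constraint $\|f\|=1$ is the lower bound, whereas a ridge penalty expresses the upper bound. The constraint is prior information and is not verified by the procedures. Compare the non-testability of completeness in Canay, Santos and Shaikh 2013 [15].

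It is remarked in [1] that other $L_q$ norms lead to an ill-posed problem. For $1<q<\infty$ they identify $f$ equally well, by strict convexity, and they also permit honest inference. Let $\mathcal M^q$ be the set of laws whose solution of minimal $L_q$ norm has norm one. Put $\bar q=\max(q,2)$.

**Theorem 6.2.** *Let $1<q<\infty$ and $\alpha<1/4$. For every $P_0\in\mathcal M^q$ with $G\succ0$, there are $L_q$ balls, honest on $\mathcal M^q$, whose radius is at most $cn^{-1/(2\bar q)}$ with $P_0$-probability at least $1-\alpha$. For some such $P_0$, this order cannot be improved.*

This last result is local: its procedure depends on $P_0$, and no adaptation is claimed for $q\ne2$.

## 7 Appendix

### 7.1 The stopping rule

*Proof of Theorem 4.1.* We have $\mathbb E|\hat b-b|^2\le M^2/n$. Since $|\eta_J|\le B$ and $P(X_1\sim X_2)\le B/J$, Hoeffding's variance formula gives, in Hilbert–Schmidt norm,
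$$\mathbb E\|\hat G_J-G_J\|_{HS}^2\le4B^2/n+4BJ/n^2 . \tag{7.1}$$

A centred average of $n$ iid Hilbert space vectors of norm at most $v$ has fourth moment at most $48v^4/n^2$. This applies to $\Delta_J=\hat\eta_J-\eta_J$ with $v=\sqrt J$, and to $\langle\Delta_J,\phi\rangle$ with $v=1$.

For balls define
$$e_J=2\Lambda|\hat b-b|+\Lambda^2\|\hat G_J-G_J\|_{HS}+\Lambda^2\|\Delta_J\|^2 .$$
For intervals replace $\|\Delta_J\|$ by $|\langle\Delta_J,\phi\rangle|$. In both cases $|\hat F_J-F_J|\le e_J$ on $|\ell|\le\Lambda$. At every level used,
$$\mathbb Ee_J^2\le\gamma t_J^2,\qquad\gamma=c(M,B,\Lambda)/A^2 .$$

Let $J^*$ be the first level with $D_J\le t_J$. Consider the event
$$e_{J^*}\le t_{J^*},\qquad e_J\le D_J/2\quad\text{at all levels }J<J^* .$$
For $J<J^*$, monotonicity gives $D_J\ge D_{J^*/2}>t_{J^*/2}$. Also $t_{2J}^2\ge2t_J^2$. Hence the event fails with probability at most
$$\gamma+4\gamma\sum_{J<J^*}t_J^2/t_{J^*/2}^2\le9\gamma,$$
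which is at most $\alpha$ for large $A$. This geometric sum is the reason no logarithm appears.

On the event, $\hat D_{J^*}\le2t_{J^*}$, so the rule stops at some $J\le J^*$. By Lemma 2.2 this proves statement 2.

At the stopping level we have $D_J\le4t_J$ and $e_J\le2t_J$. This is immediate if $J=J^*$, and otherwise follows from $D_J/2\le\hat D_J\le2t_J$. Since $F_J(\hat\lambda_J)\ge D_J-2e_J$, Lemma 2.2 gives
$$\|f-\hat\lambda_J^T\eta_J\|^2\le2D_J+4e_J\le16t_J .$$
Replacing $\eta_J$ by $\hat\eta_J$ moves the centre of the ball, or of the interval, by at most $\sqrt{e_J}\le\sqrt{2t_J}$. This proves statement 1.

The bound tends to zero because $\|\eta-\eta_J\|\to0$. On $\mathcal S(s,L)$, take $J\asymp\sqrt n\vee n^{1/(2s+1)}$ for balls and $J\asymp n\vee n^{2/(4s+1)}$ for intervals. $\blacksquare$

### 7.2 An explicit family on the sphere

Let $K$ be finite and $\rho=1/(2\sqrt K)$. Let $\chi=(\chi_1,\dots,\chi_K)$ be distinct Walsh functions with $\chi_1=1$. Define a law $Q_y$ as follows:

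- $X$ is uniform.
- Given $X$, the coordinates $W^k=\pm2\rho$ are independent with means $\rho\chi_k(X)$, and hence variances $3\rho^2$.
- $Y=\pm M$ has mean $y$ and is independent of $(X,W)$.

Take a dyadic $N$ so large that $\chi$ is constant on each of $N$ equal cells. For $\xi\in\{\pm1\}^N$, let $h_\xi$ equal $\xi_j$ on the left half of cell $j$ and $-\xi_j$ on its right half. For $v=(v_1,v_2,0,\dots)$ with $|v_1|+|v_2|\le1$, let $Q_{y,v,\xi}$ have density
$$1+h_\xi(x)\,v^T(w-\rho\chi(x))/(3\rho)$$
relative to $Q_y$. Then
$$\eta=\rho(\chi+vh_\xi),\qquad G=\rho^2(I+vv^T),\qquad b=(y\rho,0,\dots,0)^T .$$
Therefore $|\lambda|\le y/\rho$ and
$$f=y\Big(1-\frac{v_1(v^T\chi-h_\xi)}{1+|v|^2}\Big),\qquad C=\frac{y^2(1+v_2^2)}{1+|v|^2}. \tag{7.2}$$
For small $\varepsilon$ take $y^2=1+\varepsilon^2$ and $v_1=\varepsilon\sqrt{1+v_2^2}$. Then $C=1$ exactly.

Let $\bar Q$ be the average of $Q_{y,v,\xi}^{\,n}$ over $\xi$. Ingster's second moment computation gives
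$$1+\chi^2(\bar Q,Q_y^n)=\mathbb E_{\xi,\xi'}\Big(1+\frac{|v|^2}{3N}\sum_j\xi_j\xi_j'\Big)^n\le\exp\frac{n^2|v|^4}{18N}. \tag{7.3}$$
The total variation distance between $Q_y^n$ and $Q_1^n$ is $O(\sqrt n\,|y-1|)$.

*Proof of Theorem 4.2.* Use this family with $\min(K,2)$ instruments and set the others to zero. Its members lie in $\mathcal M(1,3)$ for small $\varepsilon$. For large $L$, the class $\mathcal S(s,L)$ contains $Q_1$ and all members with $v_2=0$ and $\varepsilon\le N^{-s}$. Below, $c_0>0$ is a small constant.

*Balls, $s\le1/2$.* Take $v_2=0$, so that $f_\xi=(1+\varepsilon h_\xi)/y$. Let $N$ be the largest dyadic number not exceeding $n^{1/(2s+1)}$, and let $\varepsilon^2=c_0N/n$. Each $Q_{y,v,\xi}^{\,n}$ has Kullback divergence at most $c_0N/3$ from $Q_y^n$.

By the Varshamov–Gilbert bound, there are $2^{N/8}$ sign vectors at mutual Hamming distance at least $N/8$. Their functions are at least $\varepsilon/2$ apart. By Fano's inequality [16, Chapter 2], any centre errs by at least $\varepsilon/4$ with probability at least $1-\alpha$ under one of these laws. Honesty then gives $R\ge\varepsilon/4$ with probability at least $1-2\alpha$.

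*Balls, $s>1/2$.* Take $v_2=0$ and $\varepsilon^2=c_0/\sqrt n$, and draw $\xi$ uniformly. Let $\xi'$ reverse the signs of all cells that contain no observation. This leaves the joint law of signs and sample unchanged.

So with probability at least $1-2\alpha$ the ball contains both $f_\xi$ and $f_{\xi'}$, and then $R\ge\varepsilon\sqrt{1-n/N}/y$. For large $N$, (7.3) puts $\bar Q$ within total variation $\alpha$ of $Q_1^n$. The claim follows at $Q_1$.

*Intervals.* Choose $\chi_2$ with $\langle\chi_2,\phi\rangle\ne0$. As $N\to\infty$, we have $\langle h_\xi,\phi\rangle\to0$ uniformly in $\xi$. Hence (7.2) gives
$$\theta=\langle1,\phi\rangle-\frac{\varepsilon v_2}{\sqrt{1+v_2^2}}\langle\chi_2,\phi\rangle+o(\varepsilon).$$

We compare two families. If $s\le1/4$, the first has $v_2=0$, $N$ the largest dyadic number not exceeding $n^{2/(4s+1)}$, and $\varepsilon^2=c_0\sqrt N/n$. If $s>1/4$, it consists of $Q_1$ alone, and we put $\varepsilon^2=c_0/\sqrt n$. In both cases it lies in $\mathcal S(s,L)$, and $\varepsilon\asymp r_n(s)$.

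The second family has the same $\varepsilon$, has $v_2=1/2$, and uses a number of cells much larger than $n^2$. By (7.3), the two mixtures are within total variation $\alpha$. Their sets of values of $\theta$ are separated by a multiple of $\varepsilon$. Under the first mixture, an honest interval meets both sets with probability at least $1-3\alpha$. $\blacksquare$

### 7.3 The plug-in procedure

*Proof of Theorem 5.1.* Take any sequence of laws in $\mathcal M$. Put $\omega=\sqrt{J/n}=o(\epsilon_n)$ and $\Delta=\hat\eta_J-\eta_J$. Whatever the density is, $\mathbb E\|\Delta\|^2\le\omega^2$.

The square roots of the least eigenvalues of $\bar G$ and $G_J$ differ by at most $\|\Delta\|$. Along a subsequence where $G_J\succeq\mu I/4$ fails, the trivial sets are therefore reported with probability tending to one. Those sets always cover. So assume $G_J\succeq\mu I/4$ and work on the event that the check passes.

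Put $\lambda_J=G_J^{-1}b$, $g=\lambda_J^T\eta_J$ and $d=\|g\|^2-1$. Then $g$ solves (2.1), and $|\lambda_J|$ and $\|g\|$ are bounded. Define
$$\varrho=\mathbb E_nW(Y-g(X))=\hat b-b-\langle\Delta,g\rangle=O_P(\omega).$$

*The centre.* Let $k=(\hat\lambda-\lambda_J)^T\hat\eta_J=\hat f-g-\lambda_J^T\Delta$. Since $\langle\hat\eta_J,\hat f-g\rangle=\varrho$ and $|\hat\lambda-\lambda_J|\le\|k\|/\sqrt\mu$,
$$\|k\|^2=(\hat\lambda-\lambda_J)^T\varrho-\langle k,\lambda_J^T\Delta\rangle\le\|k\|\big(|\varrho|/\sqrt\mu+|\lambda_J|\|\Delta\|\big).$$
Thus $|\hat\lambda-\lambda_J|$ and $\|\hat f-g\|$ are $O_P(\omega)$.

Replacing $Y$ by $\phi(X)$ gives the same bound for $\hat\phi-\phi^\circ$, where $\phi^\circ=a^TG_J^{-1}\eta_J$. As $\|g\|\ge1$, Lemma 2.1 yields
$$\|\hat f-f\|\le\sqrt d+O_P(\omega),\qquad|\hat\beta-\theta|\le\hat\kappa\sqrt d+O_P(\omega). \tag{7.4}$$

*The radius.* Writing $g=\lambda_J^T\hat\eta_J-\lambda_J^T\Delta$, we get
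$$\|\hat f\|^2-\|g\|^2=2\langle g,\hat f-g\rangle+O_P(\omega^2)=2\lambda_J^T\varrho+O_P(\omega^2).$$
Here $2\lambda_J^T\varrho=\mathbb E_n\iota_n$, where $\iota_n=2\lambda_J^TW(Y-g(X))$ has mean zero. Call its variance $\sigma_n^2$.

The supremum of a step function is at most $\sqrt J$ times its norm. So $|\iota_n|\le c\sqrt J$, and the plug-in version of $\iota_n$ differs from it uniformly by $O_P(\sqrt J\omega)$. Also $\operatorname{Var}(\mathbb E_n\iota_n^2)\le c^2\sigma_n^2\omega^2$, which gives $(\mathbb E_n\iota_n^2)^{1/2}=\sigma_n+O_P(\omega)$. Hence $\hat\sigma=\sigma_n+O_P(\sqrt n\,\omega^2)$, and
$$\hat r^2=\big(d+\mathbb E_n\iota_n+z_\alpha\sigma_n/\sqrt n+O_P(\omega^2)\big)_+ . \tag{7.5}$$

If $\sigma_n\le1/\log n$, the two middle terms are $O_P(\omega^2)$. Otherwise the Berry–Esseen error is $O(\omega\log n)\to0$, and their sum is non-negative with probability tending to $1-\alpha$.

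In both cases $\sqrt d\le\hat r+O_P(\omega)$ on an event of probability at least $1-\alpha-o(1)$. This event does not depend on $\phi$. Together with (7.4), this proves joint honesty.

*The limits.* At the fixed law in the theorem, the check passes with probability tending to one, and
$$d=\lambda^T(G-G_J)\lambda_J=O(J^{-2s})=o(n^{-1/2}).$$
Moreover $\sigma_n\to\sigma$ and $\hat\kappa\to\kappa$ in probability, and (7.4) gives $\hat\beta-\theta=o_P(n^{-1/4})$. By (7.5), $\sqrt n\,\hat r^2$ converges in law to $\sigma(Z+z_\alpha)_+$ with $Z$ standard normal. This gives (5.1) and (5.2). $\blacksquare$

### 7.4 Hidden first stage

Random fine oscillations go back to Ritov and Bickel 1990 [17]. The next lemma uses them to add an invisible matrix to $G$ while landing exactly on the sphere.

**Lemma 7.1.** *Let $P\in\mathcal P$ have $G\succ0$. Let $u$ be a function of one observation with $0\le u\le1$, and let $\tau>0$. Put*
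$$\zeta(x)=p(x)\mathbb E[Wu\mid X=x],\qquad H=\tau\int\zeta\zeta^T,\qquad\tilde\lambda=(G+H)^{-1}b .$$
*There are random laws $P_N$ with the following properties as $N\to\infty$, for a sample of fixed size $n$ drawn from $P_N$.*

1. *The law of the sample tends to $P^n$ in total variation.*
2. *In probability, $\lambda(P_N)\to\tilde\lambda$, $C(P_N)\to b^T\tilde\lambda$ and $\langle f_{P_N},\phi\rangle\to a^T\tilde\lambda$.*
3. *Every estimator satisfies $\|\hat f-f_{P_N}\|^2\ge\tilde\lambda^TH\tilde\lambda-o_P(1)$.*

*If $b^T\tilde\lambda=1<C(P)$, one can also arrange that $P_N\in\mathcal M$ with probability tending to one.*

*Proof.* Let $\xi(x)$ be constant on each of $N$ equal cells, with iid centred values in $\{-1/2,2\tau\}$. These values have variance $\tau$. For $r\in[0,3/2]$ let
$$dP_{N,r}=Z_r^{-1}(1+r\xi(x)u)\,dP,$$
where $Z_r\ge1/4$ normalizes. The first stage of this law is $(\eta+r\xi\zeta)/Z_r$.

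For integrable $k$, Chebyshev's inequality gives
$$\int\xi k\to0,\qquad\int\xi^2k\to\tau\int k\qquad\text{in probability.} \tag{7.6}$$
Hence, uniformly in $r$, we have $Z_r\to1$, $b(P_{N,r})\to b$ and $G(P_{N,r})\to G+r^2H$.

Set $P_N=P_{N,r_N}$, where in general $r_N=1$. If $b^T\tilde\lambda=1<C(P)$, the function $r\mapsto b^T(G+r^2H)^{-1}b$ is non-increasing, analytic and not constant. It is therefore strictly decreasing, and it equals 1 at $r=1$. By continuity, with probability tending to one the equation $C(P_{N,r})=1$ has a root, and the root nearest to 1 tends to 1. Take that root as $r_N$ when it exists.

In either case $\lambda(P_N)\to\tilde\lambda$, and in $L_2$
$$f_{P_N}=\tilde\lambda^T\eta+\xi\,\tilde\lambda^T\zeta+o_P(1).$$
With (7.6), this gives property 2.

Relative to the product of the law of $\xi$ and $P^n$, the joint law of $\xi$ and the sample has a density bounded uniformly in $N$. This density differs from $\prod_i(1+\xi(X_i)u_i)$ by $o(1)$ in $L_1$. That product has conditional mean one given any sample whose points occupy distinct cells. Property 1 follows.

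Under the product law, $\hat f$ is independent of $\xi$. So (7.6) gives
$$\|\hat f-f_{P_N}\|^2=\|\hat f-\tilde\lambda^T\eta\|^2+\tilde\lambda^TH\tilde\lambda+o_P(1).$$
The bounded density transfers this to the joint law, which proves property 3. $\blacksquare$

Suppose now that a procedure is honest on a class containing $P_N$ with probability tending to one. Letting $N\to\infty$, and using that the interval is closed, we obtain
$$P(R^2\ge\tilde\lambda^TH\tilde\lambda)\ge1-\alpha,\qquad P(a^T\tilde\lambda\in\mathcal I)\ge1-\alpha . \tag{7.7}$$

*Proof of Lemma 5.3.* For the ball take $u=1$ and $\tau=C-1$. Then $H=\tau G$, $\tilde\lambda=\lambda/C$, $b^T\tilde\lambda=1$ and $\tilde\lambda^TH\tilde\lambda=1-1/C$. Apply (7.7).

For the interval, the stated values of $\vartheta$ are values of $a^T\ell$ on the set
$$\{\ell:\ b^T\ell=1,\ \ell^TG\ell<1\}.$$
To see this, write $G^{1/2}\ell=G^{-1/2}b/C+w$. The constraints say that $w\perp G^{-1/2}b$ and $|w|^2<1-1/C$.

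Given such an $\ell$, put $v=b-G\ell$, so that $v^T\ell>0$. Restrict the dominated measure in [Support] to $\{v^Tw>0\}$, and let $u$ be its density relative to the law of $(X,W)$. By symmetry, $\zeta$ is a positive multiple of $1_Uv$.

Choose $\tau$ so that $H=vv^T/(v^T\ell)$. Then $(G+H)\ell=b$, so $\tilde\lambda=\ell$ and $b^T\tilde\lambda=1$. Apply (7.7). $\blacksquare$

*Proof of Theorem 5.2.* The function $\iota=2\lambda^TW(Y-f(X))$ is bounded and centred, with variance $\sigma^2$. Along the path $(1+\varepsilon\iota)P$, the quantities $a,b,G$ are polynomials in $\varepsilon$. At $\varepsilon=0$,
$$\dot C=2\lambda^T\dot b-\lambda^T\dot G\lambda=2\mathbb E[\lambda^TWY\iota]-2\mathbb E[\lambda^TWf(X)\iota]=\sigma^2 .$$

Let $P'$ correspond to $\varepsilon=t'/(\sigma\sqrt n)$, with $t'>0$. Then $C(P')=1+t'\sigma/\sqrt n+O(1/n)$. For large $n$, the law $P'$ inherits $G\succ0$ and [Support].

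Under $P^n$, the log-likelihood ratio of $P'^{\,n}$ converges in law to $\mathcal N(-t'^2/2,t'^2)$. By the Neyman–Pearson lemma, events of $P'$-probability at least $1-\alpha-o(1)$ have $P$-probability at least $\Phi(z_\alpha-t')-o(1)$.

Lemma 5.3 at $P'$ shows that $\{\sqrt nR^2\ge\sigma t\}$ is such an event when $t'>t$. It shows the same for $\{\theta+xn^{-1/4}\in\mathcal I\}$ when $t'>x^2/(\kappa^2\sigma)$. Let $t'$ decrease to these values. $\blacksquare$

### 7.5 Necessity and other norms

*Proof of Theorem 6.1.*

*Statement 1.* Take $u=1$ and $\tau=1$ in Lemma 7.1. Then $\tilde\lambda=\lambda/2$ and $C(P_N)\to1/2$, and the design density is at most $3p/Z_1$. So $P_N$ lies in the class with probability tending to one. Since $\tilde\lambda^TH\tilde\lambda=1/4$, (7.7) gives the claim.

*Statement 2.* Let $C(P')<1$, and let $(e_m)$ be an orthonormal sequence orthogonal to the first stage of $P'$. The functions $f_{P'}+\sqrt{1-C(P')}\,e_m$ are unit-norm solutions. With $P'$-probability at least $1-\alpha$, infinitely many of them are covered. As $e_m\to0$ weakly, this forces $R^2\ge1-C(P')$.

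Apply this to $P'=P_N$ with $u=1$, for which $C(P_N)\to1/(1+\tau)$. Let $N\to\infty$ and then $\tau\to\infty$.

*Statement 3.* Let $Gv=0$ with $|v|=1$, so that $v^T\eta=0$ and $v^Tb=0$. Under a law $P''$, let $X$ be uniform and $(Y,W)=\pm(1,v)$ with an independent fair sign. Put
$$P'=(1-\varepsilon-\varepsilon')P+\varepsilon P''+\varepsilon'Q_1 .$$
The determinant of $G(P')$ is a polynomial in $\varepsilon'$ that is non-zero at $\varepsilon'=1-\varepsilon$. So $G(P')\succ0$ for small $\varepsilon'>0$. As $\varepsilon'\to0$,
$$C(P')\ge\frac{(v^Tb(P'))^2}{v^TG(P')v}\to\infty .$$
Apply Lemma 5.3 at $P'$. Let $\varepsilon'\to0$ and then $\varepsilon\to0$. $\blacksquare$

*Proof of Theorem 6.2.* The uniform convexity inequalities for $L_q$ [18] state that
$$\Big\|\frac{f+g}2\Big\|_q^{\bar q}+\min(1,q-1)\Big\|\frac{f-g}2\Big\|_q^{\bar q}\le\frac{\|f\|_q^{\bar q}+\|g\|_q^{\bar q}}2 .$$
Let $f$ be the minimal solution under $P\in\mathcal M^q$, and let $g$ be any solution. Their midpoint is a solution, so it has norm at least one. Hence
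$$\|g-f\|_q^{\bar q}\le c_q(\|g\|_q^{\bar q}-1). \tag{7.8}$$

*Upper bound.* Let $f_0,\eta_0,G_0$ belong to $P_0$. By the Lagrange condition, $|f_0|^{q-1}\operatorname{sign}f_0$ lies in the span of the coordinates of $\eta_0$, so $f_0$ is bounded. Put
$$m(P)=\big(\mathbb E\,W(Y-f_0(X)),\ \mathbb E\,W\eta_0(X)^T\big),\qquad m(P_0)=(0,G_0).$$
Choose $A$ so that, under every law, the sample version $\hat m$ is within $A/\sqrt n$ of $m(P)$ with probability at least $1-\alpha$. If $|\hat m-m(P_0)|\le A/\sqrt n$, report the ball of radius $cn^{-1/(2\bar q)}$ about $f_0$. Otherwise report the unit ball.

If $|m(P)-m(P_0)|\le2A/\sqrt n$ and $n$ is large, then (2.1) has a solution $g=f_0+\gamma^T\eta_0$ with $|\gamma|=O(n^{-1/2})$. By (7.8), the small ball then contains $f$. For every other law, the small ball is reported with probability at most $\alpha$. Enlarging $c$ covers small $n$.

*Lower bound.* Take $P_0=Q_1$ and $q'=q/(q-1)$. In $Q_y$, replace the uniform design by $p=1+k_\xi$. In cell $j$, the function $k_\xi$ is $\xi_j$ times a fixed profile. The profile takes each of the values $\pm h$ on a fraction $\pi/2$ of the cell and vanishes elsewhere. Choose
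$$(h,\pi)=(c_0n^{-1/4},1)\ \text{ if }q\le2,\qquad(h,\pi)=(1/2,c_0n^{-1/2})\ \text{ if }q>2 .$$
Put $y=\|p\|_{q'}=1+O(c_0/\sqrt n)$.

The first moment equation is $\int pf=y$. By Hölder's inequality, its solution of minimal norm is $f_\xi=(p/y)^{q'-1}$, and $\|f_\xi\|_q=1$. This function also solves the other equations, because $pf_\xi$ has the same integral over every cell. So these laws lie in $\mathcal M^q$.

For $N\ge2n$, reversing the signs of the empty cells moves $f_\xi$ by a distance of order $h\pi^{1/q}\asymp n^{-1/(2\bar q)}$. As in Section 7.2, both functions are covered with probability at least $1-2\alpha$. As $N\to\infty$ the mixture tends to $Q_y^n$, which is within total variation $\alpha/2$ of $Q_1^n$ for small $c_0$. So the radius is at least a multiple of $n^{-1/(2\bar q)}$ with $Q_1$-probability at least $1-3\alpha$. $\blacksquare$
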